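# The Computational Price of Minimax-Optimal Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyadic decision trees attain minimax rates of convergence, up to logarithms and in nearly linear time, for several classes of decision boundaries. This paper shows that statistical optimality and efficient computation can be incompatible for a closely related class, even in the plane. Let the Bayes set in $[0,1]^d$ be a union of pieces of bounded total size, each cut out by boundary fragments of smoothness $\gamma<1$. The minimax excess risk is of order $n^{-\gamma/(\gamma+d-1)}$, as for a single fragment. Under a standard assumption on local pseudorandom generators, we prove that the best exponent attainable in polynomial time is exactly $\gamma/d$, which is strictly smaller. A dyadic decision tree attains this exponent. The lower bound holds in every fixed dimension $d\ge2$, with a known feature distribution and with label noise bounded away from $1/2$. For a single intersection of a fixed number of fragments, we also prove unconditional lower bounds against low-degree rules. Their exponents tend to $\gamma/d$ as the number of fragments grows, and three fragments already produce a gap when $d\ge3$.

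## I. Introduction

Many minimax-optimal classifiers are defined by a search over an exponentially large net. Scott and Nowak [1] showed that the search can sometimes be avoided. If the Bayes decision boundary is the graph of a Hölder function of smoothness $\gamma\le1$, their dyadic decision trees (DDTs) come within a logarithmic factor of the minimax rate in nearly linear time.

A single graph is a poor model of a decision boundary, and [1] names two richer ones. The first is an intersection of fragments with different orientations [1, Sec. IV-C]. The second is a piecewise Hölder boundary with many components, to which those authors suggest their result can be extended [1, Sec. V-D]. These enlargements need not change the minimax rate. We ask whether that rate remains within reach of a practical classifier.

For the piecewise Hölder class defined in Section II, the answer is no under a standard hardness assumption, and the loss can be determined exactly.

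**Statistical Rate:** With unlimited computation, the optimal excess risk is of order $n^{-\gamma/(\gamma+d-1)}$.

**Tree Rate:** A DDT attains $n^{-\gamma/d}$, up to logarithms, in nearly linear time and without knowing $\gamma$.

**Computational Barrier:** If random local pseudorandom generators are secure, no polynomial-time rule attains $n^{-\gamma/d-\epsilon}$ for any $\epsilon>0$. This is the main result.

**Finite Intersections:** For low-degree rules and several related families, the same barrier holds unconditionally, already for one intersection of a fixed number of fragments.

For example, when $d=2$ and $\gamma=1/2$, the minimax exponent is $1/3$ and the polynomial-time exponent is $1/4$. The first is set by the metric entropy of a Hölder graph. The second is set by its box-counting dimension, which can be $d-\gamma$.

The lower bounds rest on a geometric observation. At resolution $1/m$, a rough graph can switch thin needles of length about $m^{-\gamma}$ on and off independently. Needles of different orientations cross, so a thin band can hold a constraint satisfaction problem. An unrestricted classifier needs only a few observations per needle. We show that an efficient one needs roughly one observation per crossing.

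Section II defines the class. Section III gives the minimax rate and the rate of a DDT. Section IV states the main theorem, and Section V treats a single intersection. Section VI concludes, and Section VII contains the proofs.

### A. Notation

The training sample consists of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^d\times\{0,1\}$. Write $\mathbb P_X$ for the marginal of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. The Bayes set is $G^*=\{\eta\ge1/2\}$, with indicator $f^*$. The risk, empirical risk and Bayes risk are $R(f)$, $\widehat R_n(f)$ and $R^*$. For a possibly randomized rule $\widehat f_n$ and a class of distributions $\mathcal D$, put

$$\mathcal E_n(\widehat f_n,\mathcal D)=\sup_{\mathcal D}\big[\mathbb E R(\widehat f_n)-R^*\big].$$

Lebesgue measure is $\lambda$, the Euclidean norm is $|\cdot|$, and superscripts denote coordinates. The standard basis is $e_1,\dots,e_d$, and $\mathbf 1=(1,\dots,1)$. We write $[N]=\{1,\dots,N\}$. The symbols $\preccurlyeq$, $\succcurlyeq$ and $\asymp$ denote comparison up to constants for large $n$.

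### B. Rates of Convergence in Classification

Minimax rates for boundary fragments are due to Mammen and Tsybakov [2] and Tsybakov [3]. Tsybakov and van de Geer [4] give an adaptive rule that also covers rough boundaries. Efficient tree methods are analyzed in [1] and by Binev, Cohen, Dahmen and DeVore [5].

Unions and intersections of fragments are now a common model in the analysis of neural network classifiers [6]. Optimal rates for networks have been obtained for a single fragment [7] and for fragments confined to disjoint boxes [8]. Recent work also treats globally optimized non-dyadic trees [9]. The results of [6]–[9] concern empirical risk minimizers and do not determine what is possible in polynomial time.

### C. Computational Lower Bounds in Learning

Gaps between statistical and efficient sample complexity are known for problems whose dimension grows [10]–[13]. Daniely and Vardi [14] derive many hardness results for learning from the assumption used here, including hardness of agnostically learning conjunctions. Our use of a local generator follows theirs. Bounded label noise is known to be a source of hardness for conjunctions and halfspaces in high dimension [15], [16]. We know of no earlier result that determines a polynomial-time exponent, different from the minimax exponent, for a Hölder boundary model in fixed dimension.

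Several tools are borrowed. Matching the moments of two priors is a classical device [17]. The low-degree criterion for estimation is developed in [18]. The fact that sparse parities on an expander have bounded independence is standard; see [19].

## II. Piecewise Hölder Decision Boundaries

Fix $d\ge2$, $0<\gamma<1$, $c_0>1$, $c_1>0$ and $c_2\ge1$. A *fragment* with unit direction $u$ is a set

$$\{su+v:\ v\perp u,\ s\ge g(v)\},\qquad\text{where } |g(v)-g(v')|\le c_1|v-v'|^\gamma .$$

It is a *coordinate fragment* if $u=\pm e_j$ for some $j$.

A *piece* of size $w$ is the intersection of at most $K$ fragments with an axis-parallel cube of sidelength $w$ contained in $[0,1]^d$. Let $\mathcal G_K$ consist of all finite unions of pieces whose sizes satisfy

$$\sum_i w_i^{d-1}\le c_2. \tag{1}$$

The pieces may overlap. Condition (1) permits many components provided most of them are small. For Lipschitz fragments it would bound the total perimeter, so it plays a role similar to the box-counting condition of [1].

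Let $\mathcal D_K$ be the class of distributions such that

**0** $\ \mathbb P_X(A)\le c_0\lambda(A)$ for every measurable $A$;

**1** $\ G^*\in\mathcal G_K$.

Let $\mathcal D_K^\cap\subset\mathcal D_K$ be the subclass in which $G^*$ is the intersection of $[0,1]^d$ with at most $K$ fragments.

## III. Rates for Nets and Trees

### A. The Minimax Rate

Statistically, these classes are no harder than a single fragment.

**Theorem 1** *For every $K\ge1$, and for $\mathcal D$ equal to either $\mathcal D_K$ or $\mathcal D_K^\cap$,*

$$\inf_{\widehat f_n}\mathcal E_n(\widehat f_n,\mathcal D)\asymp n^{-\gamma/(\gamma+d-1)}.$$

### B. A Dyadic Decision Tree

Let $\mathcal T_n$ be the family of DDTs whose leaves are dyadic cubes of volume at least $(\log n)^2/n$. Define

$$\widehat T_n=\arg\min_{T\in\mathcal T_n}\ \widehat R_n(T)+\Phi_n(T),\qquad
\Phi_n(T)=\sum_{\substack{\text{leaves }A\text{ of }T\\ \text{with label }1}}\sqrt{\frac{\lambda(A)}{n}}\,\log n. \tag{2}$$

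This is a variant of the spatially adaptive penalty of [1]. Leaves with label $0$ are free, which accommodates many scattered small components. The criterion is additive over leaves, so bottom-up pruning computes $\widehat T_n$ in $O(n\log n)$ operations.

**Theorem 2** *For every $K\ge1$,*

$$\mathcal E_n(\widehat T_n,\mathcal D_K)\preccurlyeq\left(\frac{(\log n)^2}{n}\right)^{\gamma/d}.$$

Theorems 1 and 2 follow from familiar arguments. The rest of the paper concerns the gap between them.

## IV. The Optimal Polynomial-Time Rate

A rule is *efficient* if a randomized algorithm computes $\widehat f_n(x)$ from the sample and $x$ in time polynomial in $n$, reading binary digits of the features as needed. The algorithm may depend on all parameters of the class. No restriction is placed on the form of the classifier.

### A. The Hardness Assumption

Fix a predicate $P:\{0,1\}^k\to\{0,1\}$ and a number $s>1$. Draw $H=(h_1,\dots,h_{\lfloor N^s\rfloor})$, where the $h_i$ are independent uniform $k$-tuples of distinct elements of $[N]$. Goldreich's generator [20] maps a uniform seed $z\in\{0,1\}^N$ to the bits $y_i=P(z_{h_i})$. Here $z_h$ lists the entries of $z$ indexed by $h$.

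**Assumption G** *For every $s>1$ there are $k$ and $P$ with the following property. For all large $N$, any given randomized polynomial-time algorithm has advantage at most $1/3$ in distinguishing $(H,y)$ from $(H,y')$, where $y'$ is an independent uniform string.*

This is the main assumption of [14]. It follows from one-wayness of random local functions with suitable predicates [21]. It concerns only uniformly random $H$. Stronger conjectures asserting hardness on every expander have recently been refuted [22], [23], and we do not use them.

### B. The Main Theorem

**Theorem 3** *Suppose Assumption G holds. Let $d\ge2$, $0<\gamma<1$ and $K\ge2$. For every efficient rule, every $\epsilon>0$ and all sufficiently large $n$,*

$$\mathcal E_n(\widehat f_n,\mathcal D_K)\ge n^{-\gamma/d-\epsilon}. \tag{3}$$

*The bound holds already for distributions with the following properties:*

1. *The marginal $\mathbb P_X$ is fixed for each $n$.*
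2. *$|2\eta-1|\ge b$ everywhere, where $b>0$ does not depend on $n$.*
3. *$G^*$ is a union of at most $n^\epsilon$ pieces, each formed from two coordinate fragments.*

Theorems 1–3 give the following.

**Corollary 1** *Under Assumption G, for $K\ge2$,*

$$\sup\big\{a:\ \mathcal E_n(\widehat f_n,\mathcal D_K)\preccurlyeq n^{-a}\text{ for some efficient rule}\big\}
=\frac{\gamma}{d}<\frac{\gamma}{\gamma+d-1}.$$

Thus the single rule (2) has the optimal polynomial-time exponent for all $\gamma<1$ at once.

**Remark 1** By property 1, unlabeled data do not help. By property 2, the hard distributions satisfy Tsybakov's noise condition with exponent $\kappa=1$. The constant in that condition depends on $\epsilon$.

**Remark 2** The reduction cannot simply use pseudorandom bits as labels, because the Bayes set must belong to $\mathcal G_K$ exactly. Lemma 4 extracts from an arbitrary predicate an event that can be checked two bits at a time, and hence represented by few pieces. Lemma 3 then constructs label noise for which that event determines the Bayes classifier, while the sample can still be simulated from the generator's output.

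## V. A Single Intersection

The number of pieces in Theorem 3 grows slowly with $n$. We now fix a single intersection and drop Assumption G, at the cost of restricting the rules.

Call a class *locally uninformative at exponent $a$* if there are constants $b,\delta>0$ and $p\in(0,1/2]$ such that, for every large $n$, some set $U$ and some prior on the class satisfy the following.

- All distributions in the prior have the same marginal, with $\mathbb P_X(U)\ge n^{-a}$, and all satisfy $|2\eta-1|\ge b$.
- Draw a test point $X$ from $\mathbb P_X(\cdot\mid U)$ and condition on $X,X_1,\dots,X_n$. For features outside a set of probability $o(1)$, the Bayes label $f^*(X)$ is Bernoulli$(p)$ and is independent of every collection of at most $n^\delta$ training labels.

For such features, $f^*(X)$ is uncorrelated with every polynomial of degree at most $n^\delta$ in the labels. The coefficients may depend arbitrarily on the features. In particular, suppose a rule predicts $1$ with a probability given by such a polynomial. It then disagrees with $f^*(X)$ with probability at least $p-o(1)$, so its worst-case excess risk is at least $b(p-o(1))n^{-a}$.

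### A. Many Orientations

**Theorem 4** *For every $\epsilon>0$ there is a $K$ such that $\mathcal D_K^\cap$ is locally uninformative at exponent $\gamma/d+\epsilon$. Moreover,*

$$\mathcal E_n(\widehat f_n,\mathcal D_K^\cap)\succcurlyeq n^{-\gamma/d-\epsilon}$$

*whenever, for fixed features and query point, the prediction is one of the following functions of the labels:*

1. *the threshold of a polynomial of degree at most two;*
2. *an AND/OR/NOT circuit of constant depth and polynomial size.*

The first family contains every plug-in rule based on a linear smoother, such as nearest neighbors, local polynomials or kernel ridge regression, with tuning that depends only on the features.

### B. Three Coordinate Orientations

A gap appears without oblique directions or a large $K$.

**Theorem 5** *Let $d\ge3$ and $\epsilon>0$. The subclass of $\mathcal D_3^\cap$ with directions $e_1,e_2,e_3$ is locally uninformative at exponent*

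$$\frac{\gamma}{d-\frac34(1-\gamma)}+\epsilon .$$

For small $\epsilon$ this is below the minimax exponent $\gamma/(d-(1-\gamma))$.

## VI. Conclusions

Passing from one rough fragment to overlapping pieces leaves the minimax rate unchanged. Under Assumption G, it lowers the best polynomial-time exponent to $\gamma/d$. No efficient method can then improve on a dyadic tree by a power of $n$.

Two questions remain open. We have not proved a lower bound against all efficient rules for a fixed number of fragments, since Theorems 4 and 5 cover restricted families. We also do not know the exact low-degree exponent for any particular $K\ge2$.

## VII. Proofs

Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on all fixed parameters. They never depend on $n$ or on the distribution.

### A. Proof of Theorem 1

Under condition **0**, the minimax excess risk for a single coordinate fragment is $\succcurlyeq n^{-\gamma/(\gamma+d-1)}$; see [2], [3], or [1, Thm. 4] with $\kappa=1$. It remains to prove the upper bound for $\mathcal D_K$. Put $\rho=(d-1)/\gamma$, so that $\rho>d-1\ge1$.

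**Lemma 1** *For $0<t\le1$, the class $\mathcal G_K$ has a $t$-net in the distance $\lambda(G\triangle G')$ whose cardinality is at most $\exp(Ct^{-\rho})$.*

*Proof:* Discard the pieces of size less than $t$. By (1), their total volume is at most $c_2t$, and at most $c_2t^{-(d-1)}$ pieces remain.

Consider a remaining piece of size $w$. Round the corners of its cube to a grid of mesh $t$, and round the orthonormal frame of each fragment to precision $t^{1/\gamma}$. This changes the piece by volume $O(tw^{d-1})$. The rounded data take $O(\log(2/t))$ bits to describe.

Each boundary function may be truncated to a bounded range, and it matters only on a ball of radius $O(w)$. By the Hölder entropy bound [24], specifying it there to uniform accuracy $t$ takes $O(w^{d-1}t^{-\rho}+\log(2/t))$ bits. This changes the piece by a further $O(tw^{d-1})$.

Summing with (1), the total error is $O(t)$. The total description length is $O(t^{-\rho}+t^{-(d-1)}\log(2/t))=O(t^{-\rho})$. Rescale $t$ and move the centers into $\mathcal G_K$. ∎

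Let $\mathcal N_l\subset\mathcal G_K$ be such a net for $t=2^{-l}$, with $\mathcal N_0$ a single set. Minimize the empirical risk over $\mathcal N_J$, where $2^{J(1+\rho)}\asymp n$.

Link each member of $\mathcal N_l$ to a nearest member of $\mathcal N_{l-1}$. The difference of losses along a link is bounded by one and has second moment at most $c_02^{1-l}$. Bernstein's maximal inequality, summed over levels, bounds the expected excess risk by

$$c_02^{-J}+C\sum_{l=1}^J\left(\sqrt{\frac{2^{l(\rho-1)}}{n}}+\frac{2^{l\rho}}{n}\right)\preccurlyeq n^{-1/(1+\rho)}.$$

Since $1/(1+\rho)=\gamma/(\gamma+d-1)$, the theorem follows. ∎

### B. Proof of Theorem 2

There are at most $2n$ admissible dyadic cubes. For each of them, the quantity $\sqrt{\lambda(A)/n}\,\log n$ is at most $\lambda(A)$. By Bernstein's inequality, it bounds the deviation of the empirical mean of $(2Y-1)\mathbb I_{\{X\in A\}}$, except with probability $2\exp(-(\log n)^2/(2c_0+2))$.

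The difference between the loss of $T$ and that of the constant classifier $0$ is minus the sum of these variables over the leaves labeled $1$. Hence, with probability $1-O(1/n)$,

$$R(\widehat T_n)\le R(T)+2\Phi_n(T)\quad\text{for all }T\in\mathcal T_n. \tag{4}$$

For $t\le1$, let $E_i(t)$ be the set of points of the $i$th piece within distance $2\sqrt d\,t$ of its complement. Such a point is within $O(t)$ of a face of the cube, or satisfies $0\le s-g(v)\le Ct^\gamma$ for one of the fragments. Fubini's theorem and (1) give

$$\sum_i\lambda(E_i(t))\le C\sum_iw_i^{d-1}t^\gamma\le Ct^\gamma. \tag{5}$$

Let $2^{-J}$ be the smallest admissible sidelength. Let $T$ assign label $1$ to the maximal admissible cubes that are contained in some piece, and label $0$ elsewhere. Then $T$ differs from $f^*$ only on $\bigcup_iE_i(2^{-J})$, so $R(T)-R^*\le C2^{-J\gamma}$.

A maximal cube of sidelength $2^{-l}<1$ lies in some $E_i(2^{-l})$. By (5), there are at most $C2^{l(d-\gamma)}$ of them. Since $d/2>\gamma$,

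$$\Phi_n(T)\le C\frac{\log n}{\sqrt n}\sum_{l=0}^J2^{l(d/2-\gamma)}\le C2^{-J\gamma}.$$

Apply (4) with $2^{-Jd}\asymp(\log n)^2/n$. ∎

### C. A Common Construction

Fix a small rational $\beta>0$ with $3\beta<\gamma$ and $\beta<1-\gamma$. Choose a rational $\alpha\in(1-\gamma-\beta,\,1-\gamma)$. For a large integer $m$, put

$$M=\lfloor m^\alpha\rfloor,\qquad W=\lfloor m^{1-3\beta}\rfloor,$$

so that $M\le W$. Define

$$\Lambda=\{\xi\in\mathbb Z^d:\ 0\le\xi^2,\dots,\xi^d<W,\ \ 0\le\langle\mathbf 1,\xi\rangle<M\}.$$

Let $x_0$ be the center of $[0,1]^d$. For a small rational constant $\varrho\in(0,1/d)$, associate with $\xi\in\Lambda$ the *cell*

$$C_\xi=x_0+m^{-1}\big(\xi+[0,\varrho]^d\big).$$

The cells are disjoint and lie in a cube $Q$ with rational corners and sidelength $O(m^{-3\beta})$. Since $|\Lambda|=MW^{d-1}$, their total volume is

$$MW^{d-1}(\varrho/m)^d\succcurlyeq m^{-\gamma-3d\beta}. \tag{6}$$

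The next lemma lets one fragment store an arbitrary bit on each line in a given direction.

**Lemma 2** *Fix an integer matrix $\pi$ with $d$ columns and a unit vector $u$ with $\pi u=0$ and $\langle\mathbf 1,u\rangle>0$. Take $\varrho$ sufficiently small and $m$ sufficiently large. Then, for every set $O$ of integer vectors, there is a fragment with direction $u$ that contains $C_\xi$ when $\pi\xi\in O$ and is disjoint from $C_\xi$ otherwise. Outside a fixed slab of width $O(W/m)$, the fragment does not depend on $O$.*

*Proof:* Choose $\varrho$ so that $|\pi y|\le1/4$ for $y\in[0,\varrho]^d$. Set

$$\phi(y)=\min\{1,\ 2(\operatorname{dist}(y,O)-1/4)_+\}.$$

Use the coordinates $\bar x=m(x-x_0)$. On $C_\xi$, the value $\phi(\pi\bar x)$ is $0$ if $\pi\xi\in O$ and $1$ otherwise. Also $0\le\langle\mathbf 1,\bar x\rangle<M$ there. Thus the inequality $\langle\mathbf 1,\bar x\rangle\ge M\phi(\pi\bar x)$ selects exactly the required cells.

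Writing $\bar x=su+v$ with $v\perp u$, this inequality becomes

$$s\ge\bar g(v):=\frac{M\phi(\pi v)-\langle\mathbf 1,v\rangle}{\langle\mathbf 1,u\rangle}.$$

Truncate $\bar g$ to $[-CW,CW]$, with $C$ so large that $|s|<CW$ on all cells. The selected cells are unchanged, and the last assertion of the lemma holds. For $t=|v-v'|$, the truncated function satisfies

$$|\bar g(v)-\bar g(v')|\le C\big(M\min(1,t)+\min(W,t)\big)\le C(M+W^{1-\gamma})\,t^\gamma .$$

In the original coordinates its Hölder constant is at most $C(M+W^{1-\gamma})m^{\gamma-1}$. This tends to zero, so it is eventually below $c_1$. ∎

Each lower bound uses a fixed subset $S\subseteq\Lambda$ and a random Bayes set $G$. Put $U=\bigcup_{\xi\in S}C_\xi$ and $\mu=\lambda(U)$. In each case there is a fixed set $\Omega\supseteq U$ of volume $o(1)$ outside which $G$ is not random. For Theorem 3, take $\Omega=Q$. For Theorems 4 and 5, take the union of $Q$ and the slabs in Lemma 2, within $[0,1]^d$.

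Give $\mathbb P_X$ density one on $U$, zero on $\Omega\setminus U$, and a constant value elsewhere. Condition **0** then holds for large $m$. Outside $U$, set $\eta=\mathbb I_G$. On each cell of $U$, the function $2\eta-1$ will be a constant of magnitude at least $b$, positive exactly when the cell lies in $G$. Therefore $G^*=G$. For a test point $X$ uniform on $U$, averaging over the random construction gives

$$\mathcal E_n(\widehat f_n,\mathcal D)\ge b\mu\,\Pr\{\widehat f_n(X)\ne f^*(X)\}, \tag{7}$$

where $\mathcal D$ is any class containing the constructed distributions.

### D. Matching the Label Noise

**Lemma 3** *Fix an integer $r\ge1$ and $c\in(0,1)$. Let $\nu$ be uniform on $r+1$ distinct rational points $s_0,\dots,s_r\in[-1,-1/2]$. There is a rational $b\in(0,1/2)$ with the following property. For every $\theta\in[0,1-c]$, some probability measure $\nu_\theta$ on $[-1,-b]$ has the same first $r$ moments as $\theta\delta_b+(1-\theta)\nu$.*

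*Proof:* Let $q_0,\dots,q_r$ be the Lagrange basis polynomials for $s_0,\dots,s_r$. Choose $b$ so small that $|q_i(b)-q_i(-b)|\le c/(r+1)$ for all $i$. Then

$$\nu_\theta=\theta\delta_{-b}+\sum_{i=0}^r\left[\frac{1-\theta}{r+1}+\theta\big(q_i(b)-q_i(-b)\big)\right]\delta_{s_i}$$

is nonnegative. For a polynomial $q$ of degree at most $r$, interpolation gives

$$\int q\,d\nu_\theta=\theta q(b)+(1-\theta)\int q\,d\nu .$$

The case $q=1$ shows that $\nu_\theta$ has mass one. ∎

Set $\nu_1=\delta_b$. Given a sign $\sigma\in\{-1,1\}$ and numbers $\theta_\xi\in[0,1-c]\cup\{1\}$, consider two experiments. In both, $2\eta-1=\sigma\psi_\xi$ on $C_\xi$, with independent draws for different cells.

- In the *real experiment*, $\psi_\xi\sim\nu_{\theta_\xi}$. Thus $|\psi_\xi|\ge b$, and $\psi_\xi>0$ exactly when $\theta_\xi=1$.
- In the *surrogate experiment*, first draw $B_\xi\sim\text{Bernoulli}(\theta_\xi)$. Put $\psi_\xi=b$ if $B_\xi=1$, and draw $\psi_\xi\sim\nu$ otherwise.

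The probability of any pattern of at most $r$ labels in a cell is a polynomial of degree at most $r$ in $\psi_\xi$. Hence, given the features and the numbers $\theta_\xi$, the labels have the same law in both experiments whenever no cell holds more than $r$ training points. In the surrogate experiment, $f^*$ continues to denote the Bayes classifier of the real one.

For Theorems 3 and 4, take

$$m=\lceil n^{(1+\beta)/d}\rceil,\qquad r=\lceil2/\beta\rceil. \tag{8}$$

A given cell is occupied with probability at most $nm^{-d}\le n^{-\beta}$. Some cell holds more than $r$ points with probability at most $m^dn^{-\beta(r+1)}=o(1)$.

In both proofs we will have $\mu\succcurlyeq m^{-\gamma-6d\beta}$. We choose $\beta$ so small that this implies

$$\mu\,n^{\gamma/d+\epsilon}\to\infty. \tag{9}$$

### E. Proof of Theorem 3

Take $k$ and $P$ from Assumption G with $s=2/\beta$. The predicate $P$ is necessarily nonconstant. Put $L=4k$, and fix a word $\omega^0\in\{0,1\}^L$ with $2k$ zeros and $2k$ ones. For $\omega\in\{0,1\}^L$, define

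$$\theta(\omega)=\Pr_\tau\{P(\omega_\tau)=P(\omega^0_\tau)\},$$

where $\tau$ is a uniform $k$-tuple of distinct elements of $[L]$. Let $\mathcal W=\{\omega:\theta(\omega)=1\}$. Outside $\mathcal W$ we have $\theta\le1-L^{-k}$.

**Lemma 4** *The set $\mathcal W$ contains $\omega^0$, and its only other possible member is the complement of $\omega^0$. Consequently, $\omega\notin\mathcal W$ if and only if, for some $i\ne j$,*

$$(\omega_i,\omega_j)\notin\mathcal W_{ij}:=\{(\omega'_i,\omega'_j):\omega'\in\mathcal W\}.$$

*Proof:* Clearly $\omega^0\in\mathcal W$. Let $\omega\in\mathcal W$. For each $a\in\{0,1\}$, the pigeonhole principle gives a set $I_a$ of $k$ indices on which $\omega^0$ equals $a$ and $\omega$ takes a constant value, which we call $\zeta(a)$. Tuples drawn from $I_0\cup I_1$ show that

$$P(\zeta(x))=P(x)\quad\text{for all }x\in\{0,1\}^k, \tag{10}$$

where $\zeta$ acts on each coordinate. Since $P$ is nonconstant, $\zeta$ is the identity or negation.

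Suppose $\omega_i\ne\zeta(\omega_i^0)$ for some $i$. Then $i\notin I_0\cup I_1$. Choose $x,x'$ that differ only in position $l$ and satisfy $P(x)\ne P(x')$. Name them so that $x_l=\omega^0_i$. Form $\tau$ by placing $i$ in position $l$ and filling the other positions from $I_0\cup I_1$ so that $\omega^0_\tau=x$. Then $\omega_\tau=\zeta(x')$, and (10) gives $P(\omega_\tau)=P(x')\ne P(\omega_\tau^0)$. This is a contradiction. Thus $\omega=\zeta(\omega^0)$.

The last assertion is immediate if $\mathcal W=\{\omega^0\}$. Otherwise, a word outside $\mathcal W$ agrees with $\omega^0$ at some index $i$ and disagrees at some index $j$, and this pair is a witness. ∎

*The distributions.* Let $S=\Lambda$ and $N=\lfloor m^\beta\rfloor$. A *row* is a set of points of $\Lambda$ with common coordinates $\xi^2,\dots,\xi^d$. Every row has $M$ points, with distinct first coordinates.

Give each row $\ell$ an independent uniform seed $z_\ell\in\{0,1\}^N$. Give each possible value $t$ of $\xi^1$ an independent *address* $a(t)$, uniform among $L$-tuples of distinct elements of $[N]$. For $\xi$ in row $\ell$, put

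$$\omega(\xi)=(z_\ell)_{a(\xi^1)},\qquad\theta_\xi=\theta(\omega(\xi)).$$

Call the cell *special* if $\omega(\xi)\in\mathcal W$.

For $i\ne j$ in $[L]$ and $p,q\in[N]$, Lemma 2 supplies two coordinate fragments. In each case $\pi$ deletes the coordinate of the fragment's direction.

- The first has direction $e_1$. It selects the cells whose row satisfies $(z_\ell(p),z_\ell(q))\notin\mathcal W_{ij}$.
- The second has direction $e_2$. It selects the cells with $(a_i(\xi^1),a_j(\xi^1))=(p,q)$.

Intersect the two fragments with $Q$, and let $G$ be the union of the resulting pieces. By Lemma 4, $G$ contains every nonspecial cell and misses every special cell.

There are at most $L^2N^2$ pieces, which is at most $n^\epsilon$ for small $\beta$ and large $n$. The sum in (1) is $O(m^{2\beta-3\beta(d-1)})=o(1)$, so $G\in\mathcal G_2$. The real experiment with $\sigma=-1$ and $c=L^{-k}$ therefore produces distributions in $\mathcal D_2$ with the three properties in the theorem.

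*The test.* Suppose an efficient rule violates (3) on these distributions for infinitely many $n$. By (7) and (9), along that sequence,

$$\Pr\{\widehat f_n(X)\ne f^*(X)\}=o(1). \tag{11}$$

By Section VII-D, the same holds in the surrogate experiment.

We are given a challenge $(H,y)$. Since $N^s\ge M$ for large $m$, we may use its first $M$ tuples and bits. The test proceeds as follows.

1. Choose a row $\ell^*$ uniformly, and list its points as $\xi_1,\dots,\xi_M$.
2. For each $i\le M$, draw a uniform tuple $\tau_i$. Draw the address $a(\xi_i^1)$ uniformly subject to $a(\xi_i^1)_{\tau_i}=h_i$. Set
$$B_{\xi_i}=\mathbb I_{\{y_i=P(\omega^0_{\tau_i})\}}.$$
3. Draw the remaining addresses and the seeds of the other rows. For points in those rows, draw $B_\xi\sim\text{Bernoulli}(\theta_\xi)$.
4. Use the bits $B_\xi$ to generate a surrogate training sample of size $n$.
5. Draw $X_i'$ uniformly from $C_{\xi_i}$ for each $i$, and compute
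$$V=\frac1M\sum_{i:\ C_{\xi_i}\text{ has no training point}}\big(1-\widehat f_n(X'_i)\big)\big(2B_{\xi_i}-1\big).$$
Accept if $V\ge2^{-L-1}$.

The test never uses a seed for $\ell^*$. It runs in time polynomial in $N$, because $n$ and $m$ are polynomial in $N$. The rational probabilities involved can be sampled with negligible error, and digits of the features can be generated on demand.

*Uniform challenge.* If $y$ is uniform, the bits $B_{\xi_i}$ are independent fair coins, independent of the addresses and the other rows. Those belonging to unoccupied cells do not affect the sample. Condition on the sample, the test points and the rule's randomness. Hoeffding's inequality then bounds the acceptance probability by $\exp(-2^{-2L-3}M)$.

*Generated challenge.* Suppose $y_i=P(z_{h_i})$, and regard $z$ as the seed of $\ell^*$. Since $h_i$ is uniform, step 2 produces a uniform address that is independent of $\tau_i$. Moreover, $y_i=P(\omega(\xi_i)_{\tau_i})$. Given all seeds and addresses, the bits $B_\xi$ are therefore independent Bernoulli$(\theta_\xi)$ variables. The test thus runs the surrogate experiment, and $\ell^*$ is independent of that experiment.

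On a special cell, $f^*=0$ and $B_\xi=1$. On every other cell, $f^*=1$. Consequently,

$$V\ge F_{\rm special}-F_{\rm occupied}-F_{\rm error}.$$

These are the fractions of indices $i\le M$ for which the cell is special, the cell is occupied, and $\widehat f_n(X_i')\ne f^*(X_i')$, respectively.

The proportion of ones in $z$ tends to $1/2$ in probability. The addresses in the row are independent, and $\omega^0\in\mathcal W$. Hence $F_{\rm special}\ge2^{-L}-o(1)$ with probability tending to one. The other two fractions have expectation $o(1)$, by (8) and (11). So the test accepts with probability $1-o(1)$ along the sequence in (11).

*Conclusion.* Given $N$, run the test for every $n$ that yields this value of $N$, and accept if any run accepts. There are polynomially many such $n$, and $M$ grows as a power of $N$. A uniform challenge is therefore accepted with probability $o(1)$. For infinitely many $N$, a generated challenge is accepted with probability $1-o(1)$. This contradicts Assumption G. ∎

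### F. Proof of Theorem 4

Through each point of $\Lambda$, consider the $K$ lines with directions $e_1+je_2$, $j\in[K]$. Lemma 2 applies to these directions with

$$\pi_j\xi=(\xi^2-j\xi^1,\xi^3,\dots,\xi^d).$$

**Lemma 5** *For small $\beta$, sufficiently large fixed $K$, and all large $m$, there is a set $S\subseteq\Lambda$ with $|S|\ge\frac12m^{-3d\beta}|\Lambda|$ and the following property. Every nonempty $E\subseteq S$ with $|E|\le m^\beta$ has a point at least three of whose lines contain no other point of $E$.*

*Proof:* Call a nonempty set $E\subseteq\Lambda$ *tangled* if it has no such point. In a tangled set, every point has $K-2$ distinct partners lying on distinct lines through it.

We use the random dominating set argument [25]. Select each point of $E$ with probability $\beta/2$. Then add every point with fewer than two selected partners. For large $K$, a point is added with probability at most $\beta/2$. Hence there is a subset $E_0$ with $|E_0|\le\beta|E|$ such that every other point of $E$ is the intersection of two lines through points of $E_0$.

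If $|E|=t$, enlarge $E_0$ to size $\lfloor\beta t\rfloor$. There are at most $m^{d\beta t}$ choices for $E_0$, and at most $(tK)^2$ choices for each remaining point. So there are at most $m^{d\beta t}(tK)^{2t}$ tangled sets of size $t$.

Now retain each point of $\Lambda$ independently with probability $m^{-3d\beta}$. The expected number of retained tangled sets of size at most $m^\beta$ is at most

$$\sum_{t\ge1}\big(K^2m^{2\beta-2d\beta}\big)^t=o(1).$$

For small $\beta$, the expected number of retained points tends to infinity. The size bound therefore also holds with probability $1-o(1)$. ∎

Fix such an $S$ with $K$ even. By (6), $\mu\succcurlyeq m^{-\gamma-6d\beta}$. Give each line an independent fair bit. By Lemma 2, some intersection $G$ of $K$ fragments selects exactly the cells all of whose lines carry bit $0$.

For each $\xi\in S$, independently omit one of its $K$ lines uniformly at random. Let $B_\xi$ indicate that the other $K-1$ bits have even parity. Let $\theta_\xi$ be the probability of this event given the line bits.

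If $\theta_\xi=1$, all $K$ bits at $\xi$ are equal. Since $K-1$ is odd, they are all zero. The converse is clear, and in every other case $\theta_\xi\le1-1/K$. Thus the real experiment with $\sigma=1$ and $c=1/K$ has Bayes set $G$, and the bits $B_\xi$ realize its surrogate.

Let $\xi^*$ index the cell of the test point. Condition on features for which this cell is unoccupied and no cell holds more than $r$ training points. Such features have probability $1-o(1)$, and we may work in the surrogate experiment. The label $f^*(X)$ is Bernoulli$(2^{-K})$.

Condition further on the omitted lines and on the $K$ bits at $\xi^*$. Take a nonempty $E\subseteq S\setminus\{\xi^*\}$ with $|E|\le m^\beta$. Of the three lines provided by Lemma 5, at most one is omitted at their common point, and at most one passes through $\xi^*$. The bit of a remaining line is still uniform and appears exactly once in $\sum_{\xi\in E}B_\xi\pmod 2$. That sum is therefore unbiased.

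It follows that the bits $(B_\xi)_{\xi\ne\xi^*}$ are $\lfloor m^\beta\rfloor$-wise independent and uniform, whatever the bits at $\xi^*$. Each random training label is generated from one of these bits and auxiliary randomness independent of the line bits. Together with (9), this proves local uninformativeness with $\delta=\beta/d$.

For the second assertion, also fix the auxiliary randomness. Each label is then a constant, some $B_\xi$, or its negation. These substitutions preserve both families in the theorem. We use two published results:

- Under $\mathrm{poly}(1/t)$-wise independent uniform bits, the mean of any degree-two threshold function is within $t$ of its mean under fully independent uniform bits [26].
- The same holds for AND/OR/NOT circuits of size $q$ and depth $h$ under $(\log(q/t))^{O(h^2)}$-wise independence [27].

Hence the conditional probability of predicting $1$ is within $o(1)$ of a number that does not depend on $f^*(X)$. The rule disagrees with $f^*(X)$ with probability at least $2^{-K}-o(1)$. Apply (7) and (9). ∎

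### G. Proof of Theorem 5

Put $d_*=d-\frac34(1-\gamma)$. Use the construction of Section VII-C with

$$S=\Lambda,\qquad m=\lceil n^{(1+3\beta)/d_*}\rceil,\qquad D=\lfloor n^\beta\rfloor.$$

By (6), $\mu\ge n^{-\gamma/d_*-\epsilon}$ for small $\beta$ and large $n$.

Consider the lattice lines in directions $e_1,e_2,e_3$. Each contains at most $M$ points of $\Lambda$. Give each line $\ell$ an independent weight $\chi_\ell$, equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. These weights have mean zero. On $C_\xi$, set

$$2\eta-1=\frac19\Big(8\prod_{\ell\ni\xi}\chi_\ell-5\Big).$$

This equals $1/3$ if all three weights are $1$, and lies in $[-1,-1/3]$ otherwise. By Lemma 2, the cells with positive sign are selected by an intersection of three coordinate fragments. Also, $f^*(X)$ is Bernoulli$(1/27)$.

Identify each observation in $U$ with the lattice point of its cell, allowing repetitions. Call a nonempty set $J$ of such training points *closed* if

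- $J\cup\{X\}$ is connected through shared lines, and
- each of the three lines through each member of $J$ contains another member of $J\cup\{X\}$.

*Small closed sets are unlikely.* Order a closed set of size $t$ so that each point shares a line with $X$ or with an earlier point. Each point is then obtained from a predecessor by resetting one of three coordinates. Call the step *new* if that coordinate receives a value it has not had at $X$ or at any earlier point.

A new step introduces two lines that contain neither $X$ nor an earlier point. Each of these lines contains at least two members of $J$. Every member lies on three lines, so the number $v$ of new steps satisfies $4v\le3t$.

There are $2^t$ patterns of new steps. A new step can be made in at most $3tM$ ways, and any other step in at most $3t^2$ ways. Hence there are at most $(6t^2M^{3/4})^t$ possible sequences of cells. The probability that a closed set of size at most $D$ exists is at most

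$$\sum_{t=1}^{D}\big(6D^2M^{3/4}\,nm^{-d}\big)^t\le\sum_{t\ge1}(6n^{-\beta})^t=o(1).$$

*Independence.* Condition on features with no such closed set. Labels outside $U$ are deterministic. For $X_i\in U$, put

$$\widetilde Y_i=\frac{9(2Y_i-1)+5}{8}.$$

Given the weights, these variables are independent with means $\prod_{\ell\ni X_i}\chi_\ell$. For any set $I$ of at most $D$ training points in $U$,

$$\mathbb E\Big[\big(f^*(X)-\tfrac1{27}\big)\prod_{i\in I}\widetilde Y_i\Big]
=\mathbb E\Big[\big(f^*(X)-\tfrac1{27}\big)\prod_{i\in I}\prod_{\ell\ni X_i}\chi_\ell\Big]. \tag{12}$$

If some line through a member of $I$ contains no other member of $I\cup\{X\}$, its weight appears exactly once, and (12) vanishes.

Otherwise, any members of $I$ connected to $X$ would form a closed set, so there are none. The product in (12) is then independent of $f^*(X)$, and (12) vanishes again.

The products of the $\widetilde Y_i$ over subsets of $I$ span all functions of the labels in $I$. Thus $f^*(X)$ is independent of any $D$ training labels. The definition is satisfied with $b=1/3$, $p=1/27$ and $\delta=\beta$. ∎
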